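# When Is a Sample Memorized? An Inverse-Frequency Law for the Inlier-Memorization Effect Beyond Lazy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Several unsupervised outlier detectors rely on the *inlier-memorization (IM) effect*: a network trained on contaminated data reconstructs inliers before outliers. Existing theory freezes the decoder, assumes that the Jacobian stays well conditioned, and does not determine when the effect ends. We prove the effect, with matching upper and lower bounds on its time scale, for jointly trained nonlinear autoencoders that learn their features. A pattern that makes up a fraction $\pi$ of the data is memorized at training time $\Theta(1/\pi)$, and the area under its error curve is $\Theta(1/\pi)$. The constants are uniform over all frequencies, sample sizes and batch sizes. The law holds with high probability for stochastic gradient descent with a small constant step size, from any initial distribution with a density, and at every width that can fit the patterns. It covers a hidden layer with a smooth leaky activation, as well as networks of any depth with an input skip connection or uniformly invertible hidden layers. It yields the order of both ends of the IM window, and an outlier score that remains valid after the window has closed.

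## 1 Introduction

In unsupervised outlier detection, a model must find the anomalies in the same unlabeled data on which it is trained. A flexible model eventually fits the anomalies too, so its final loss may reveal little about them.

The order in which samples are fitted is more informative. Inliers tend to be fitted first, which is known as the *inlier-memorization (IM) effect* [2]. Several successful detectors therefore score samples by the loss of a briefly trained network [2, 3, 4].

Kim and Kim [1] recently analyzed this effect for clustered data and a single-hidden-layer autoencoder. Their aim was a theory without overparameterization, and they left deeper and jointly trained models open. Their decoder is fixed, and they assume a well-conditioned Jacobian on a ball containing the trajectory, as is usual in lazy training. Their conditions are only sufficient, so the length of the IM window is not determined. Moreover, with two or more clusters these conditions exclude the well-separated outliers to which the conclusion refers (Appendix A.6).

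In this work, we determine when each cluster is memorized by a network whose layers are all trained. Up to constants,

$$\text{memorization time of a cluster}\;\asymp\;\frac{1}{\text{frequency of the cluster}}.$$

Once the centers, the network, the initial distribution and the confidence level are fixed, the same constants work for *every* frequency vector. A cluster may contain half of the data or a single point. We assume nothing about the training trajectory.

There are two obstacles. First, a rare cluster is learned while the frequent clusters are held in place. This is a constrained nonconvex problem, in which training could stall at a saddle or escape to infinity. We exclude both outcomes for almost every initialization. Second, the frequencies can span arbitrarily many orders of magnitude, so the loss has no useful condition number. We construct a Lyapunov function whose constants do not depend on the frequencies.

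Section 2 reviews related work. Section 3 gives the setup and the results, Section 4 draws practical consequences, and Section 5 concludes. The proofs are in Appendix A. Our contributions are the following.

- ⋄ We prove a two-sided inverse-frequency law for jointly trained nonlinear autoencoders under mini-batch training, down to the minimal width.
- ⋄ We deduce the IM effect with the order of its onset and its end, and show that accumulated errors still separate outliers after they have been memorized.
- ⋄ We add explicit bounds for diffuse outliers, which allow a constant outlier rate.

## 2 Related Works

The IM effect was introduced with ODIM [2]. ALTBI [3] and IMBoost [4] strengthen it, and their analyses take an initial separation of inliers and outliers as given. The analysis in [1] adapts the label-noise argument of Li, Soltanolkotabi and Oymak [5]. Jointly trained autoencoders have been studied in the kernel regime [6].

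Slow learning of rare patterns can be computed explicitly in linear models with decoupled modes [7, 8]. Francazi et al. [9] study the delay of minority classes under imbalance. For nonconvex losses, Bachoc et al. [10] prove a lower bound on the extra training that a minority requires. These results do not give matching bounds, uniform in the frequencies, for a nonlinear network from random initialization.

Our description of training as motion along interpolation manifolds comes from Katzenberger [11], Li, Wang and Arora [12], and Boursier, Pesme and Dragomir [13]. These works treat two time scales and assume that training reaches a nondegenerate manifold of minimizers. We need an arbitrary hierarchy of scales, and must prove that each stage reaches the next manifold.

Our saddle analysis extends the classical one for linear autoencoders [14]. For linear networks, boundedness of trajectories is proved using conservation laws [15], which our networks generally lack. Josz and Li [16] show that a benign landscape alone does not prevent escape to infinity. Global convergence is known for certain normalized residual networks on linearly independent data [17], without time scales for individual samples. Our use of the weighted gradient $(1+\|\theta\|)\|\nabla L\|$ is borrowed from the theory of asymptotic critical values [18].

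## 3 A Theoretical Analysis of Memorization Times

### 3.1 Preliminaries and Problem Setup

**Data Distribution.** We use the cluster model of [1]. Fix centers $\mu_1,\dots,\mu_K\in\mathbb R^p$. The samples satisfy $\|x_i\|\le1$ and

$$x_i=\mu_{g(i)}+\xi_i+o_i,\qquad \|\xi_i\|\le\varepsilon_c,\qquad i\in[n]. \tag{1}$$

Let $\pi_k=|\{i:g(i)=k\}|/n$ be the *frequency* of cluster $k$. Let $\rho$ be the fraction of samples with $o_i\ne0$, and put $\chi=\varepsilon_c+\rho$. Empty clusters are allowed, and $1/0=\infty$.

An outlier can be represented in two ways. It can be a perturbed sample with $o_i\neq0$, as in [1], or it can be given a rare cluster of its own. The first allows any number of distinct outliers. The second lets us follow an outlier until it is memorized.

**Model Setup.** The autoencoder is

$$F_\theta(x)=A\,h_w(x),\qquad \theta=(A,w)\in\mathbb R^d,$$

where $A\in\mathbb R^{p\times H}$ is the output layer and $h_w(x)\in\mathbb R^H$ is $C^\infty$ in $(w,x)$. All parameters are trained.

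**Assumption 3.1 (General position and width).** We have $p\ge2$ and $H\ge\min(p,K)$, and any $\min(p,K)$ of the centers are linearly independent.

For such centers the width condition is necessary for fitting them, because all outputs lie in the column space of $A$.

**Assumption 3.2 (Trainable features).** Let $B(w)=[h_w(\mu_1),\dots,h_w(\mu_K)]$. There is $\gamma>0$ such that, for all $w$ and all $Y\in\mathbb R^{H\times K}$,

$$\|DB(w)^\top Y\|\ge\gamma\|Y\|_F,\qquad \|B(w)\|_F\le(1+\|w\|)/\gamma .$$

This is a property of the architecture. It allows $A$ and $B(w)$ to be singular, and the Jacobian of $F_\theta$ to vanish.

**Example 3.1.** Let $E$ be a fixed smooth embedding with $E(\mu_1),\dots,E(\mu_K)$ linearly independent. When $K\le p$ one can take $E(x)=x$. Let

$$h_w(x)=\Psi_\omega\big(WE(x)+W'\psi_\omega(x)\big),\qquad w=(W,W',\omega).$$

Here $\psi_\omega$ is any smooth network with uniformly bounded output. The smooth map $\Psi_\omega:\mathbb R^H\to\mathbb R^H$ grows at most linearly in its input and in $\omega$, and the singular values of its input Jacobian are uniformly bounded away from zero.

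If $D_k$ is this Jacobian at the $k$-th center, the $W$-component of $DB^\top Y$ is

$$[D_1^\top y_1,\dots,D_K^\top y_K]\,[E(\mu_1),\dots,E(\mu_K)]^\top .$$

Hence Assumption 3.2 holds. Special cases are:

- the autoencoder $A\phi(Wx)$ of [1] with both layers trained, for a smooth leaky activation, meaning $0<\inf\phi'\le\sup\phi'<\infty$;
- a tanh network of any depth with unconstrained weights, followed by a leaky layer that also receives the input;
- any number of invertible residual blocks [19] with smoothly normalized weights.

**Training via Stochastic Gradient Descent.** The initialization $\theta_0$ is drawn from any distribution $\nu$ with a Lebesgue density. At each step an independent, uniformly random mini-batch $\mathcal I_\tau$ of size $b\in[n]$ is drawn, and

$$\theta_{\tau+1}=\theta_\tau-\frac{\eta}{2b}\sum_{i\in\mathcal I_\tau}\nabla_\theta\|F_{\theta_\tau}(x_i)-x_i\|^2. \tag{2}$$

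The case $b=n$ is gradient descent. We call $t=\eta\tau$ the *training time*. The error and the accumulated error of a point are

$$e_\tau(x)=\|F_{\theta_\tau}(x)-x\|,\qquad S_\tau(x)=\eta\sum_{s<\tau}e_s(x).$$

### 3.2 Theoretical Analysis

**Theorem 3.1 (Inverse-frequency law).** *Fix centers and a network satisfying Assumptions 3.1 and 3.2, an initial distribution $\nu$, and $\delta\in(0,1)$. There is $c_0>0$, and for every $\alpha>0$ there are $c,C,\eta_0>0$, with the following property.*

*Take any data set of the form (1), any batch size, and any $0<\eta\le\eta_0$. With probability at least $1-\delta$, simultaneously for all $k\in[K]$ and all steps with $t=\eta\tau\le c/\chi$:*

*(i) if $t\le c/\pi_k$, then $e_\tau(\mu_k)\ge c_0$;*

*(ii) if $t\ge C/\pi_k$, then $e_\tau(\mu_k)\le\alpha$;*

*(iii) $S_\tau(\mu_k)\le 1/(c_0\pi_k)$ and $\|\theta_\tau\|\le1/c_0$.*

The constants do not depend on $n$, $b$ or the frequencies. When $\chi=0$ the theorem covers all of training. Parts (i) and (iii) together give

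$$S_\tau(\mu_k)\asymp\min(t,\,1/\pi_k).$$

We first apply the theorem to outliers that form rare clusters, possibly single points.

**Corollary 3.2 (Perfect separation).** *In the setting of Theorem 3.1, let $\rho=0$. Suppose each cluster is either an inlier cluster with frequency at least $\pi_{\rm in}$ or an outlier cluster with frequency at most $\pi_{\rm out}$. For suitable $c,C,\eta_0$, the following hold with probability at least $1-\delta$.*

*(a) For $C/\pi_{\rm in}\le t\le c/(\pi_{\rm out}+\varepsilon_c)$,*

$$\max_{\text{inliers}}e_\tau(x_i)\le\frac{c_0}3<\frac{2c_0}3\le\min_{\text{outliers}}e_\tau(x_i).$$

*(b) If $\pi_{\rm in}\ge C\pi_{\rm out}$, then for $C/\pi_{\rm in}\le t\le c/\varepsilon_c$,*

$$\max_{\text{inliers}}S_\tau(x_i)<\min_{\text{outliers}}S_\tau(x_i).$$

Next, let the outliers be the samples with $o_i\ne0$. Their number is now unrestricted.

**Corollary 3.3 (Many distinct outliers).** *Let $\mathcal Z$ be a compact set such that Assumptions 3.1 and 3.2 hold for $(\mu_1,\dots,\mu_K,z)$ whenever $z\in\mathcal Z$. For every $\nu$ and $\delta$ there are $c,C,\eta_0>0$ with the following property. If the outliers lie in $\mathcal Z$ and $\eta\le\eta_0$, then with probability at least $1-\delta$, all but a fraction $\delta$ of them have larger error than every inlier throughout*

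$$\frac{C}{\min_k\pi_k}\le t\le\frac{c}{\rho+\varepsilon_c}.$$

For the leaky autoencoder $A\phi(Wx)$ with $K<p$, any width $H\ge K+1$ suffices, and $\mathcal Z$ can be any compact set that misses the span of the centers. A nonlinear embedding $E$ also allows outliers inside this span.

These results describe the two quantities studied in [1].

- ⋄ **(Persistence of the IM Effect)** When $\varepsilon_c=0$, both ends of the window in Corollary 3.2(a) have the right order. An inlier of frequency $\pi_{\rm in}$ is still unfitted at time $c/\pi_{\rm in}$, and an outlier of frequency $\pi_{\rm out}$ is fitted after time $C/\pi_{\rm out}$. With finitely many isolated outliers and smallest inlier cluster size $n_{\min}$, the window therefore runs from $T_1\asymp n/n_{\min}$ to $T_2\asymp n$. The positions of the centers, the depth and the initialization affect only the constants.
- ⋄ **(Strength of the IM Effect)** Inside this window the gap is at least $c_0/3$, however long the window is. It is this gap that ends at $T_2$. We make no claim about the ranking of the small errors that remain afterwards.

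**Remark 3.1 (Mechanism).** When the frequencies separate into scales, training proceeds in stages. The network first fits the most frequent clusters. It then moves along the manifold of parameters that keep them fitted, following the gradient of the next group's loss, and so on. Each stage has finite length and is traversed at a speed proportional to that group's frequency. The features need not stay near their initial values. For example, $A\phi(Wx)$ may start arbitrarily close to the origin, where its Jacobian vanishes if $\phi(0)=0$.

**Remark 3.2 (Extensions).** The proof uses $\xi_i$ and $o_i$ only through the size of their contribution to the gradient. For $b=n$ and noise that sums to zero over the unperturbed samples of each cluster, Taylor's formula improves $\chi$ to $\varepsilon_c^2+\rho$. Weight decay of strength $\lambda\le 1$ is covered by adding $\lambda$ to $\chi$.

### 3.3 Explicit Bounds for Diffuse Outliers

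The constants above come from a compactness argument. Explicit constants are available when outliers are identified by their distance to a subspace. Let $P$ be an orthogonal projection of rank $r$, and put

$$\kappa=\Big\|\frac1n\sum_i (I-P)x_ix_i^\top(I-P)\Big\|.$$

**Proposition 3.4.** *Let $\eta\le1$, and suppose that the output layer is updated by*

$$A_{\tau+1}=A_\tau+\eta\sum_{i,j}q_{\tau ij}\,(x_i-A_\tau h_{\tau ij})\,h_{\tau ij}^\top ,$$

*where $\|h_{\tau ij}\|\le1$, $q_{\tau ij}\ge0$ and $\sum_jq_{\tau ij}\le1/n$. The features and weights are otherwise arbitrary.*

*(a) For all $x$ and all $\|h\|\le1$,*

$$\|x-A_\tau h\|\ge\|(I-P)x\|-\sqrt{\|A_0\|^2+\kappa t}.$$

*(b) Suppose that each sample has one feature vector $h_{\tau i}$, of weight $1/n$, and that $A_*h_{\tau i}=x_i$ for a fixed matrix $A_*$. This holds when the scaled input is concatenated to the features. Then, for $\tau\ge1$,*

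$$\frac1{n\tau}\sum_{s<\tau}\sum_i\|A_sh_{si}-Px_i\|^2\le\frac{r\|A_0-A_*\|^2}{t}+\|A_0\|^2+\kappa t .$$

The proof is the classical energy inequality for least mean squares [20]. Part (a) covers variational and importance-weighted autoencoders with bounded features and a fixed Gaussian decoder variance, with $j$ indexing latent draws. It also covers trimmed losses.

For small $A_0$ and $r\|A_*\|^2\ll t\ll1/\kappa$, part (b) says that the errors approximate, on average, the distances to the subspace. If $P$ projects onto the span of the centers and the perturbations have isotropic second moment, then $\kappa=O((\varepsilon_c^2+\rho)/p)$. In high dimension this window is long even when $\rho$ is not small.

## 4 Theory-Driven Guidelines

The following are consequences of the theory. We have not tested them experimentally.

**Accumulating Errors.** Corollary 3.2(b) has no upper limit involving $\pi_{\rm out}$. For exact clusters, the accumulated unsquared error separates outliers however long training continues. This supports the averaging of losses over iterations used in [3].

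**Counting Exposures.** By step $\tau$, cluster $k$ has been presented $b\pi_k\tau$ times in expectation. Theorem 3.1 says that memorization takes $\Theta(b/\eta)$ presentations, regardless of how many other samples are seen in between. For exact clusters, an isolated outlier thus survives for $\Theta(b/\eta)$ epochs, and one repeated $m$ times survives for $\Theta(b/(\eta m))$ epochs.

## 5 Concluding Remarks

We showed that, for a class of jointly trained nonlinear autoencoders, the memorization time of a cluster is the inverse of its frequency up to constants. This gives the IM effect and the order of its duration without large width or any assumption on the trajectory.

The constants in Theorem 3.1 are not explicit and depend on the number of centers. The theorem does not cover ReLU networks, saturating or unconstrained deep networks without a skip connection, a last hidden layer narrower than $\min(p,K)$, or Adam. The architecture enters the proof only through Appendices A.1 and A.2, so other smooth networks could be treated by replacing those two steps.

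## Appendix A. Theoretical Studies

The proof of Theorem 3.1 has three steps. Section A.2 shows that gradient flow fits a new group of clusters while keeping earlier ones fitted. Section A.3 shows that SGD follows these flows. Section A.4 joins the stages and obtains uniform constants by compactness. Within proofs, $c$ and $C$ denote positive constants that may change.

### A.1 Preliminaries and Technical Setup

Let $r_k(\theta)=F_\theta(\mu_k)-\mu_k$ and $J_k=Dr_k$. For $I\subset[K]$, let $r_I$ and $J_I$ be the stacked residuals and Jacobians. Let $M_I$ and $B_I$ have columns $\mu_k$ and $h_w(\mu_k)$, $k\in I$. Define

$$\mathcal M_I=\{\theta:r_I(\theta)=0\},\qquad \mathcal M_\emptyset=\mathbb R^d.$$

For $Y\in\mathbb R^{p\times|I|}$, the two components of $J_I^\top Y$ are $YB_I^\top$ and $DB_I^\top(A^\top Y)$. By Assumption 3.2,

$$\|J_I^\top Y\|\ge\max\big(\|YB_I^\top\|_F,\ \gamma\|A^\top Y\|_F\big). \tag{A.1}$$

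**Lemma A.1 (Interpolation manifolds).** *$J_I$ is surjective on $\mathcal M_I$. Hence $\mathcal M_I$ is a closed submanifold of codimension $p|I|$.*

*Proof.* If $J_I^\top Y=0$ and $AB_I=M_I$, then (A.1) gives $YM_I^\top=0$ and $M_I^\top Y=0$. The matrix $M_I$ has full column rank or full row rank, so $Y=0$. ∎

Null sets in a manifold refer to its volume measure. We use two known facts about a smooth map $f$ from a manifold to itself.

**(F1)** [21] If $Df$ is everywhere invertible, the points whose iterates converge to a fixed point at which $Df$ has an eigenvalue of modulus greater than one form a null set.

**(F2)** [22] Let $\mathcal N$ be a submanifold of fixed points, and suppose that the eigenvalues of $Df$ transverse to $\mathcal N$ have modulus less than one. Then $\lim_m f^m$ exists and is a $C^1$ map into $\mathcal N$ on a neighborhood of $\mathcal N$.

### A.2 Gradient Flow on an Interpolation Manifold

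Fix disjoint sets $I,G\subset[K]$ with $G\neq\emptyset$, and weights $q_k>0$ for $k\in G$. Let

$$L=\tfrac12\sum_{k\in G}q_k\|r_k\|^2,$$

and let $\operatorname{grad}L$ be its gradient on $\mathcal M_I$ for the induced Euclidean metric.

**Lemma A.2 (Approximate critical values).** *Let $M$ be a matrix of full rank and let $a>0$. There are a finite set $\mathcal S\ni0$ and a constant $C$ with the following property. If $F=M+R$, $\|R\|\le a$, and*

$$\|RF^\top\|\le\epsilon,\qquad\|F^\top R\|\le\epsilon,\qquad\|R^\top FR^\top\|\le\epsilon^2,$$

*then $\operatorname{dist}(\|R\|_F^2,\mathcal S)\le C\epsilon^2$.*

*Proof.* The hypotheses are invariant under transposition, so we may assume $Q=M^\top M\succeq s^2I$ with $s>0$. Let $\mathcal S$ consist of all sums of eigenvalues of $Q$, each used at most as often as its multiplicity. Since $R$ is bounded, we may assume that $\epsilon$ is small.

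Let $\sigma>0$ be a singular value of $R$, with $R^\top u=\sigma z$ for unit vectors $u,z$. Then $\|Fz\|\le\epsilon/\sigma$, and so $s\le\|Mz\|\le\sigma+\epsilon/\sigma$. Thus $\sigma\le s/2$ implies $\sigma\le2\epsilon/s$.

Let $U\Sigma Z^\top$ be the part of the singular value decomposition of $R$ with singular values above $s/2$. Then $\|R\|_F^2=\operatorname{tr}\Sigma^2+O(\epsilon^2)$. The three hypotheses give

$$FZ=O(\epsilon),\qquad F^\top U=O(\epsilon),\qquad U^\top FZ=O(\epsilon^2).$$

Since $MZ=FZ-U\Sigma$ and $M^\top U=F^\top U-Z\Sigma$, it follows that

$$Z^\top QZ=\Sigma^2+O(\epsilon^2),\qquad QZ=Z\Sigma^2+O(\epsilon).$$

The projection $P=ZZ^\top$ therefore satisfies $QP-PQ=O(\epsilon)$.

Write $Q=\sum_j\lambda_jQ_j$ with distinct eigenvalues $\lambda_j$ and spectral projections $Q_j$. Then $Q_iPQ_j=O(\epsilon)$ for $i\ne j$. For $P_j=Q_jPQ_j$ we obtain

$$P_j-P_j^2=\sum_{i\ne j}Q_jPQ_iPQ_j=O(\epsilon^2).$$

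So each eigenvalue of $P_j$ is within $O(\epsilon^2)$ of $0$ or $1$. The claim follows from $\operatorname{tr}(Z^\top QZ)=\sum_j\lambda_j\operatorname{tr}P_j$. ∎

The next two lemmas share the following notation. Multiply the columns of $M_G$ and $B_G$ by $\sqrt{q_k}$ to obtain $M_2$ and $B_2$. Put $M_1=M_I$, $B_1=B_I$ and $B=[B_1,B_2]$. On $\mathcal M_I$,

$$F:=AB=[M_1,F_2],\qquad R:=F_2-M_2,\qquad 2L=\|R\|_F^2.$$

There is a multiplier $\Lambda$ with $\operatorname{grad}L=\nabla L+J_I^\top\Lambda$. Setting $Y=[\Lambda,R]$, we get from (A.1)

$$\|YB^\top\|+\|A^\top Y\|\le C\|\operatorname{grad}L\|. \tag{A.2}$$

**Lemma A.3 (Gradient inequality at infinity).** *For every $a>0$ there are a finite set $\mathcal S$ and a constant $C$ such that, on $\mathcal M_I\cap\{L\le a\}$,*

$$\operatorname{dist}(2L(\theta),\mathcal S)\le C(1+\|\theta\|)^2\|\operatorname{grad}L(\theta)\|^2.$$

*Proof.* Put $\epsilon=(1+\|\theta\|)\|\operatorname{grad}L\|$. By (A.2) and the linear growth of $B$,

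$$YF^\top=O(\epsilon),\qquad F^\top Y=O(\epsilon),\qquad Y^\top FY^\top=(Y^\top A)(BY^\top)=O(\epsilon^2).$$

Let $P$ project onto the column space of $M_1$, and let $P^\perp$ be the complementary projection. The matrix $M_1^\top R$ is a block of $F^\top Y$, so $PR=O(\epsilon)$.

Put $\bar R=P^\perp R$ and $\bar F=P^\perp F_2$. Since $P^\perp M_1=0$ and $F_2$ is bounded,

$$\begin{aligned}
\bar R\bar F^\top&=P^\perp YF^\top P^\perp=O(\epsilon),\\
\bar F^\top\bar R&=F_2^\top R-F_2^\top PR=O(\epsilon),\\
\bar R^\top\bar F\bar R^\top&=R^\top FY^\top P^\perp-(PR)^\top FY^\top P^\perp=O(\epsilon^2).
\end{aligned}$$

By Assumption 3.1, $\bar F-\bar R=P^\perp M_2$ has full rank as a map into the range of $P^\perp$. Apply Lemma A.2 to this map and use $2L=\|\bar R\|_F^2+O(\epsilon^2)$. If $P^\perp=0$, take $\mathcal S=\{0\}$. ∎

**Lemma A.4 (Strict saddles).** *At every critical point of $L$ on $\mathcal M_I$ with $L>0$, the Hessian on $\mathcal M_I$ has a negative eigenvalue.*

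*Proof.* At such a point $YB^\top=0$, $A^\top Y=0$ and $R\neq0$. The Hessian is that of $L+\langle\Lambda,r_I\rangle$, restricted to the tangent space. In the direction $(\dot A,\dot w)$, with $\dot B=DB\,\dot w$, it equals

$$\|\dot AB_2+A\dot B_2\|_F^2+2\langle Y,\dot A\dot B\rangle.$$

The term containing $D^2B$ vanishes because $A^\top Y=0$. The direction is tangent when $\dot AB_1+A\dot B_1=0$. By Assumption 3.2, every $\dot B$ is attainable.

Choose $u,z$ with $u^\top Rz\ne0$. Take $\dot A=ua^\top$ and $\dot B=[0,a'z^\top]$, where $a$ is orthogonal to the columns of $B_1$. This direction is tangent, and the Hessian equals

$$\|ua^\top B_2+Aa'z^\top\|_F^2+2(a^\top a')\,u^\top Rz. \tag{A.3}$$

If $\operatorname{rank}B<H$, take $a\neq0$ orthogonal to all columns of $B$, and $a'=sa$.

Otherwise, $YB^\top=0$ gives $H=\operatorname{rank}B<K$, so $H\ge p$ by Assumption 3.1. Also $A^\top Y=0$ gives $\operatorname{rank}A<p$, so there is $a'\ne0$ with $Aa'=0$. The matrix $M_1=AB_1$ has rank less than $p$, so its columns are independent. Hence $a'$ is not in the column space of $B_1$. Let $a$ be $s$ times the component of $a'$ orthogonal to that space.

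In both cases (A.3) is $O(s^2)$ plus a nonzero multiple of $s$. It is negative for a suitable small $s$. ∎

**Proposition A.5 (One stage).** *Consider the flow $\dot\theta=-\operatorname{grad}L$ on $\mathcal M_I$.*

*(a) From almost every $\theta$ it converges to a point $\Phi(\theta)\in\mathcal M_{I\cup G}$.*

*(b) The preimage under $\Phi$ of a null subset of $\mathcal M_{I\cup G}$ is null.*

*(c) For $k\notin I$, almost every trajectory has $r_k\ne0$ at all finite times.*

*Proof.* (a) The length of a trajectory up to time $t$ is at most $\sqrt{tL(\theta(0))}$. Since $\mathcal M_I$ is closed, the trajectory exists for all $t\ge0$, and $(1+\|\theta(t)\|)^2\le C(1+t)$.

Let $L_\infty$ be the limit of $L$. If $2L_\infty\notin\mathcal S$, Lemma A.3 gives $-\dot L\ge c/(1+t)$ for large $t$, contradicting $L\ge0$. So $2L_\infty\in\mathcal S$, and $\operatorname{dist}(2L,\mathcal S)=2(L-L_\infty)$ for large $t$. Unless the trajectory is stationary, Lemma A.3 then gives

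$$-\frac{d}{dt}\sqrt{L-L_\infty}=\frac{\|\dot\theta\|^2}{2\sqrt{L-L_\infty}}\ge\frac{c\,\|\dot\theta\|}{1+\|\theta\|}.$$

Integration shows first that $\log(1+\|\theta\|)$ is bounded, and then that the total length is finite. Thus every trajectory converges to a critical point.

The time-one map has invertible differential, equal to $\exp(-\operatorname{Hess}L)$ at critical points. By Lemma A.4 and (F1), the limit has $L=0$ for almost every starting point.

(b) By Lemma A.1, the Hessian at a point of $\mathcal M_{I\cup G}$ is positive semidefinite, with kernel the tangent space of $\mathcal M_{I\cup G}$. By (F2), $\Phi$ is $C^1$ near this manifold. It restricts to the identity there, so it is a submersion on a neighborhood. Every trajectory converging to the manifold is in this neighborhood at some integer time. Submersions and the time-$m$ maps pull null sets back to null sets, which proves (b).

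(c) The exceptional starting points lie in the image of an open subset of $\mathbb R\times\mathcal M_{I\cup\{k\}}$ under the backward flow. This product has dimension $\dim\mathcal M_I-p+1<\dim\mathcal M_I$, so its smooth image is null. ∎

### A.3 From Gradient Flow to Stochastic Gradient Descent

A *problem* consists of a data set, a batch size and a step size. Consider a sequence of problems indexed by $N$, with $\eta\le1/N$. All limits are taken as $N\to\infty$, and we condition on $\theta_0$. After passing to a subsequence and relabeling, $\pi_1\ge\dots\ge\pi_K$. Set $\pi_{K+1}=0$.

Let $\hat\pi_{\tau k}$ be the fraction of the mini-batch belonging to cluster $k$. Let $\mathbb E_\tau$ denote expectation given the past, so that $\mathbb E_\tau\hat\pi_{\tau k}=\pi_k$. Replacing each sample by its center turns (2) into

$$\theta_{\tau+1}=\theta_\tau-\eta\sum_k\hat\pi_{\tau k}J_k^\top r_k+\eta\zeta_\tau. \tag{A.4}$$

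On bounded parameter sets, smoothness gives $\|\zeta_\tau\|\le C$ and $\mathbb E_\tau\|\zeta_\tau\|\le C\chi$.

We set $\zeta_\tau=0$ once $\eta(\tau+1)>1/(N\chi)$. This leaves the process unchanged up to time $1/(N\chi)$. While the iterates remain in a bounded set, we now have

$$\eta\sum_\tau\mathbb E_\tau\|\zeta_\tau\|\le C/N. \tag{A.5}$$

In this subsection $I=\{1,\dots,l\}$ and $u(\theta)=\sum_{k\le l}\pi_k\|r_k(\theta)\|$.

**Lemma A.6 (A Lyapunov function for all frequencies).** *Let $\theta_*\in\mathcal M_I$. There are a ball $\mathcal B$ centered at $\theta_*$, a locally Lipschitz function $V\asymp\|r_I\|$, and constants $c,\eta_1>0$, all independent of the frequencies, such that*

$$\mathbb E\,V\Big(\theta-\eta\sum_{k\le l}\hat\pi_kJ_k^\top r_k\Big)\le V(\theta)-c\,\eta\,u(\theta)$$

*for all $\theta\in\mathcal B$, all $\eta\le\eta_1$, and all random $\hat\pi\in[0,1]^l$ with means $\pi_1\ge\dots\ge\pi_l$.*

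*Proof.* By Lemma A.1, $\Theta=J_I(\theta_*)J_I(\theta_*)^\top$ is positive definite. Let $\Theta_j$ be its leading $jp\times jp$ block, and write $r_{\le j}=(r_1,\dots,r_j)$. Define

$$V_j=\big(r_{\le j}^\top\Theta_j^{-1}r_{\le j}\big)^{1/2},\qquad V=\sum_{j\le l}\beta^jV_j,$$

with $\beta>1$ chosen below.

Put $\lambda=(\hat\pi_kr_k)_{k\le l}$, and first consider the linearized update $r'=r_I-\eta\Theta\lambda$. It satisfies

$$r'_{\le j}=r_{\le j}-\eta\Theta_j\lambda_{\le j}+O(\eta\|\lambda_{>j}\|).$$

If $\eta\|\Theta\|\le1$, the squared $\Theta_j^{-1}$-norm of $r_{\le j}-\eta\Theta_j\lambda_{\le j}$ is

$$V_j^2-2\eta\sum_{k\le j}\hat\pi_k\|r_k\|^2+\eta^2\lambda_{\le j}^\top\Theta_j\lambda_{\le j}\;\le\; V_j^2-\eta\sum_{k\le j}\hat\pi_k\|r_k\|^2 .$$

Now use $\sqrt{x^2-y}\le x-y/(2x)$ and $\sum_{k\le j}\pi_k\|r_k\|^2\ge\pi_j\|r_{\le j}\|^2$. This gives

$$\mathbb E\,V_j(r')\le V_j-c_1\eta\,\pi_j\|r_j\|+C_1\eta\sum_{j<k\le l}\pi_k\|r_k\|,$$

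which also holds when $V_j=0$. Here $c_1$ and $C_1$ depend only on $\Theta$.

Take $\beta=1+2C_1/c_1$ and sum with weights $\beta^j$. The coefficient of $\eta\pi_k\|r_k\|$ is

$$-c_1\beta^k+C_1\sum_{j<k}\beta^j\le-c_1/2.$$

The true update of $r_I$ replaces $\Theta$ by $\bar JJ_I(\theta)^\top$, where $\bar J$ is the average of $J_I$ along the step. For small $\mathcal B$ and $\eta_1$, this matrix is arbitrarily close to $\Theta$. Since $\mathbb E\|\lambda\|\le u(\theta)$, the resulting error in $\mathbb EV$ can be made at most $c_1\eta u(\theta)/4$. ∎

For $l=0$ we take $V=0$ and any ball. Combining the lemma with (A.4) gives, for $\theta_\tau\in\mathcal B$ and large $N$,

$$\mathbb E_\tau V(\theta_{\tau+1})-V(\theta_\tau)\le\eta\big(-c\,u(\theta_\tau)+C\pi_{l+1}+C\,\mathbb E_\tau\|\zeta_\tau\|\big). \tag{A.6}$$

**Lemma A.7 (Path length).** *Let $\tau_0\le\tau_1\le\infty$ be deterministic. Let $T$ be the smaller of $\tau_1$ and the first $\tau\ge\tau_0$ with $\theta_\tau\notin\mathcal B$. With the convention $\infty\cdot0=0$,*

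$$\mathbb E_{\tau_0}\sum_{\tau_0\le\tau<T}\Big(\|\theta_{\tau+1}-\theta_\tau\|+\eta\sum_{k=1}^K\pi_k\|r_k(\theta_\tau)\|\Big)\le C\Big(\|r_I(\theta_{\tau_0})\|+\eta(\tau_1-\tau_0)\pi_{l+1}+\frac1N\Big).$$

*Proof.* Sum (A.6), and use $V\ge0$ and (A.5). This bounds the expectation of $\eta\sum u(\theta_\tau)$ by the right side. By (A.4), each summand on the left has conditional expectation at most $C\eta\,(u(\theta_\tau)+\pi_{l+1}+\mathbb E_\tau\|\zeta_\tau\|)$. ∎

**Lemma A.8 (Tracking one stage).** *Put $\varrho=\pi_{l+1}>0$. Suppose that $\varrho/\pi_l\to0$ if $l\ge1$, and that $\pi_k/\varrho\to q_k$ for $k>l$. Let $\bar\theta$ be a trajectory of the flow in Proposition A.5 with $G=\{k>l:q_k>0\}$. If $\tau_0=\tau_0(N)$ is deterministic and $\theta_{\tau_0}\to\bar\theta(0)$ in probability, then for each fixed $s_0$,*

$$\max_{0\le\eta\varrho\tau\le s_0}\|\theta_{\tau_0+\tau}-\bar\theta(\eta\varrho\tau)\|\to0\quad\text{in probability}.$$

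*Proof.* Shrink the balls of Lemma A.6 so that, on the doubled balls, the nearest-point projection $\Pi$ onto $\mathcal M_I$ is smooth and $\|\theta-\Pi(\theta)\|\le CV(\theta)$. Split $[0,s_0]$ into finitely many intervals, each mapped by $\bar\theta$ into the interior of one ball. By induction it suffices to treat one interval and one ball $\mathcal B$.

Shift time so that $\tau_0=0$, and stop at the time $T$ of Lemma A.7 with $\tau_1=\lfloor s_0/(\eta\varrho)\rfloor$. We may restrict to the event that the starting point lies in $\mathcal B$.

*Fluctuations.* By Lemma A.7, the path length and $\eta\sum_{\tau<T}u(\theta_\tau)$ have bounded expectations. Each step is $O(\eta)$, so

$$\mathbb E\sum_{\tau<T}\|\theta_{\tau+1}-\theta_\tau\|^2=O(\eta).$$

By Doob's inequality, the martingale part of $f(\theta_{\tau\wedge T})$ tends to zero uniformly in probability, for every fixed locally Lipschitz $f$.

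*Distance to the manifold.* Let $l\ge1$. Since $u\ge c\pi_lV$, the drift in (A.6) is at most $C\eta\,\mathbb E_\tau\|\zeta_\tau\|$ whenever $V\ge C'\varrho/\pi_l$. For each $\tau\le T$, sum the increments since $V$ was last below this level, or since time zero if it never was. This gives

$$\max_{\tau\le T}V(\theta_\tau)\le V(\theta_{\tau_0})+C'\varrho/\pi_l+o_P(1)=o_P(1).$$

*Motion along the manifold.* Put $y_\tau=\Pi(\theta_\tau)$. On $\mathcal M_I$, the differential $D\Pi$ is the orthogonal projection onto $\ker J_I$. Hence $D\Pi(\theta)J_k(\theta)^\top=O(V(\theta))$ for $k\le l$. Taylor's formula gives

$$\begin{aligned}
\mathbb E_\tau y_{\tau+1}-y_\tau={}&-\eta\varrho\operatorname{grad}L(y_\tau)+o(\eta\varrho)\\
&+O\Big(\eta V(\theta_\tau)\big(u(\theta_\tau)+\varrho\big)+\eta\,\mathbb E_\tau\|\zeta_\tau\|+\mathbb E_\tau\|\theta_{\tau+1}-\theta_\tau\|^2\Big).
\end{aligned}$$

By the preceding bounds, the sum of the errors and the martingale part are $o_P(1)$, uniformly up to $T$. The discrete Grönwall inequality now gives

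$$\max_{\tau\le T}\|y_\tau-\bar\theta(\eta\varrho\tau)\|=o_P(1).$$

The same holds with $\theta_\tau$ in place of $y_\tau$. In particular $\theta_T\in\mathcal B$, and hence $T=\tau_1$, with probability tending to one. ∎

### A.4 Main Results: The Inverse-Frequency Law

**Proposition A.9.** *Every sequence of problems with $\eta\le1/N$ has a subsequence with the following property. For each $\alpha>0$, statements (i)–(iii) of Theorem 3.1, with $c_0=c=1/N$ and $C=N$, hold with probability tending to one.*

*Proof.* *The hierarchy.* Pass to a subsequence along which each $\pi_k$ is always zero or always positive, and all ratios of positive frequencies converge in $[0,\infty]$. The clusters with positive frequency split into consecutive groups $G_1,\dots,G_m$. If $\varrho_j$ is the largest frequency in $G_j$, then

$$\pi_k/\varrho_j\to q_k>0\quad(k\in G_j),\qquad \varrho_{j+1}/\varrho_j\to0,$$

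where $\varrho_{m+1}=0$. Put $I_j=G_1\cup\dots\cup G_j$ and $I_0=\emptyset$.

*The limit path.* Set $\theta^0=\theta_0$. Let $\bar\theta_j$ be the flow for the loss of $G_j$ on $\mathcal M_{I_{j-1}}$, started at $\theta^{j-1}$. Let $\theta^j$ be its limit and $\mathcal P_j$ the closure of its trajectory. Put $\mathcal P_0=\{\theta_0\}$.

Proposition A.5(b) pulls the exceptional set of each stage back to a null set of initializations. Also, $\mathcal M_{I_j\cup\{k\}}$ is null in $\mathcal M_{I_j}$ for $k\notin I_j$. So for $\nu$-almost every $\theta_0$ and every $j$:

- $\theta^j\in\mathcal M_{I_j}$, and $\mathcal P_j$ is compact;
- $r_k$ has no zero on $\mathcal P_j$ if $k\notin I_j$.

Fix such a $\theta_0$, and write $\theta(t)=\theta_{\lfloor t/\eta\rfloor}$.

*Following the path.* Choose any deterministic times $t_j=t_j(N)$, $0\le j\le m$, with

$$\varrho_{j+1}t_j\to0\quad(0\le j\le m),\qquad \varrho_jt_j\to\infty\quad(1\le j\le m). \tag{A.7}$$

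Put $t_{-1}=0$. We claim that, in probability,

$$\theta(t_j)\to\theta^j,\qquad\sup_{t_{j-1}\le t\le t_j}\operatorname{dist}(\theta(t),\mathcal P_j)\to0,\qquad\sup_{t\ge t_m}\|\theta(t)-\theta^m\|\to0. \tag{A.8}$$

For $j=0$, the first two statements follow from Lemma A.8 with $l=0$. Suppose that they hold for $j-1$. Given a small $a>0$, choose $s_0$ with $\|\bar\theta_j(s_0)-\theta^j\|<a^2/2$. By Lemma A.8, the iterates track $\bar\theta_j$ until time $t'=t_{j-1}+s_0/\varrho_j$. For large $N$ we have $t'<t_j$, and $\|\theta(t')-\theta^j\|\le a^2$ with probability tending to one.

Now apply Lemma A.7 at $\theta^j$, with $I=I_j$, on the interval $[t',t_j]$. The expected length of the stopped path is at most $Ca^2+o(1)$, with $C$ independent of $a$. By Markov's inequality, the iterates stay within $a$ of $\theta^j$ with probability at least $1-Ca-o(1)$. For $j=m$ the same bound holds on $[t',\infty)$, since $\varrho_{m+1}=0$. Letting $a\to0$ proves (A.8).

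*Statement (i).* Let $k\in G_j$. Conditions (A.7) allow $t_{j-1}\ge1/(N\pi_k)$. Up to this time the iterates are asymptotically in $\mathcal P_0\cup\dots\cup\mathcal P_{j-1}$, where $\|r_k\|$ has a positive minimum. If $\pi_k=0$, use the whole limit path instead.

*Statement (ii).* Let $k\in G_j$. Conditions (A.7) allow $t_j\le N/\pi_k$. From this time on, the iterates are asymptotically in $\{\theta^j\}\cup\mathcal P_{j+1}\cup\dots\cup\mathcal P_m$. This compact set lies in $\mathcal M_{I_j}$, where $r_k=0$.

*Statement (iii).* By (A.8), $\sup_\tau\|\theta_\tau\|$ is bounded in probability. Take $t_0=0$. For fixed $a$, the argument for (A.8) covers the time axis by a fixed finite number of intervals. With probability at least $1-Ca-o(1)$, the iterates stay in one ball on each of them, and the right side of Lemma A.7 is bounded on each. Hence

$$\eta\sum_{\tau\ge0}\sum_k\pi_k\|r_k(\theta_\tau)\|$$

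is bounded in probability. Both quantities are therefore at most $N$ with probability tending to one.

Finally, integrate over $\theta_0$ by dominated convergence. The modified process agrees with SGD for $t\le1/(N\chi)$, which is the range required. ∎

**Proof of Theorem 3.1.** Suppose that for every $N$ some problem with $\eta\le1/N$ violates (i) or (iii), with $c_0=c=1/N$, with probability above $\delta/2$. These problems contradict Proposition A.9. So there is $N_1$ for which no such problem exists, and $N_1$ does not depend on $\alpha$.

The same argument for (ii), with $c=1/N$ and $C=N$, gives an integer $N_2=N_2(\alpha)$. Take $c_0=1/N_1$, $C=N_2$ and $c=\eta_0=1/\max(N_1,N_2)$. ∎

### A.5 Proofs of the Remaining Results

**Proof of Corollary 3.2.** Apply Theorem 3.1 with $\alpha=c_0/6$. For $\|\theta\|\le1/c_0$, the map $x\mapsto F_\theta(x)-x$ has a uniform Lipschitz constant $\ell$ on a ball containing the data and centers. So the error of a sample is within $\ell\varepsilon_c$ of that of its center.

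If the window in (a) is nonempty, then $\varepsilon_c\le c/C$. Enlarging $C$ makes $\ell\varepsilon_c\le c_0/6$, and (a) follows from (i) and (ii).

For $t\le c/\varepsilon_c$, parts (iii) and (i) give

$$S_\tau(\text{inlier})\le\frac1{c_0\pi_{\rm in}}+\ell c,\qquad S_\tau(\text{outlier})\ge c_0\min\Big(t,\frac c{\pi_{\rm out}}\Big)-\ell c .$$

Since $c\le1$, the minimum is at least $cC/\pi_{\rm in}$ under the conditions of (b). It suffices to enlarge $C$ until $c_0cC>1/c_0+2\ell c$. ∎

**Proof of Corollary 3.3.** For $z\in\mathcal Z$, apply Theorem 3.1 with $z$ as an additional empty cluster and failure probability $\delta^2/2$. This does not change the training process. By (i), (iii) and Lipschitz continuity, the error is bounded below on a neighborhood of $z$ for $t\le c(z)/\chi$.

Cover $\mathcal Z$ by finitely many such neighborhoods. This gives $c_1,c,\eta_0>0$ such that each $z\in\mathcal Z$ has error at least $c_1$ for all $t\le c/\chi$, with probability at least $1-\delta^2/2$. By Markov's inequality, the fraction of outliers for which this fails exceeds $\delta$ with probability at most $\delta/2$.

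Apply Theorem 3.1 once more, with $\alpha=c_1/3$ and failure probability $\delta/2$. As in the previous proof, for large $C$ every inlier has error at most $2c_1/3$ in the stated window. ∎

**Proof of Proposition 3.4.** Fix a unit vector $u$, and put $y_i=u^\top x_i$ and $f_{ij}=u^\top A_\tau h_{\tau ij}$. By the Cauchy–Schwarz inequality and $\eta\le1$,

$$\|A_{\tau+1}^\top u\|^2-\|A_\tau^\top u\|^2\le\eta\sum_{i,j}q_{\tau ij}\big(2(y_i-f_{ij})f_{ij}+(y_i-f_{ij})^2\big)=\eta\sum_{i,j}q_{\tau ij}\,(y_i^2-f_{ij}^2).$$

Summing over steps for $u\in\ker P$ gives $\|(I-P)A_\tau\|^2\le\|A_0\|^2+\kappa t$. This proves (a).

In (b), the matrix $A_\tau-A_*$ obeys the same recursion with zero targets. Sum the inequality over steps and over an orthonormal basis of the range of $P$. This gives

$$\frac\eta n\sum_{s<\tau}\sum_i\|P(A_sh_{si}-x_i)\|^2\le r\|A_0-A_*\|^2 .$$

Divide by $t$ and add the bound on $\|(I-P)A_s\|^2$. ∎

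### A.6 Note: The Conditions of the Earlier Theorem

We use the notation of the June 2026 version of [1]. There $\delta$ is the minimum distance between centers, $\|o_i\|\le\varepsilon_o$, and $\ell=\|A\|B_1R_W$ is a Lipschitz constant for every network in the parameter ball. Put $s=\varepsilon_c+\rho\varepsilon_o$.

The full statement of the theorem assumes $\delta>2\zeta_T+4s$, where $\zeta_T\ge\ell(\varepsilon_c+\varepsilon_o)$ by definition. Its proof produces a network in the ball that maps each center to within $2s$ of itself. For $K\ge2$, applying this network to a closest pair of centers gives

$$\ell\delta\ge\delta-4s>2\zeta_T\ge2\ell\varepsilon_o .$$

Hence $\varepsilon_o<\delta/2$. A well-separated outlier in the sense of [1] has $\|o_i\|>\delta+2\varepsilon_c$, so none exists under these conditions. Corollaries 3.2 and 3.3 do not use any result of [1].
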